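# Online Least Squares without Exploration: The Regret Exponent of the Greedy Algorithm in Confounded Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for online least squares are used to make bandit algorithms explore. We ask what happens when the confidence radius is zero and the contexts supply no free exploration. We study contextual linear bandits with continuous actions, a known quadratic action cost, bounded i.i.d. features and Gaussian noise. The unknown baseline reward is rich enough that no fixed linear policy reveals anything about the $d$-dimensional effect parameter.

We determine the regret exponent $\limsup_T \log R(T)/\log T$ of greedy ridge regression started with one nonzero action. Under nondegeneracy conditions on the features, and for a large enough constant ridge parameter, it almost surely equals $1/(2-\kappa_*)$, where $\kappa_*$ is determined by the zeros of moment Lyapunov exponents. The upper bound holds for every parameter and the lower bound for almost every parameter.

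For scalar actions and spherically symmetric features the exponent is $\max\{1/2,\,3/(d+2)\}$. In that case the greedy algorithm attains the optimal exponent $1/2$ exactly when $d\ge4$.

## 1 Introduction

Abbasi-Yadkori et al. (2011a,b) showed that the error of online least squares, measured in the norm of the design matrix $V_t$, is small however the covariates are chosen. Whether a learner succeeds therefore depends on how $V_t$ grows. Their optimistic algorithm forces the necessary growth. The greedy algorithm, which acts as if its estimate were exact, makes no such attempt.

The standard guarantees for the greedy algorithm in contextual bandits assume that the contexts explore on its behalf, so that $\lambda_{\min}(V_t)$ grows linearly (Kannan et al., 2018; Bastani et al., 2021). Without such help, greedy least squares can settle on a wrong action (Lai and Robbins, 1982; den Boer and Zwart, 2014). For finite reward classes, Slivkins et al. (2025) show that an identifiability condition characterizes its success. Ben Yahmed et al. (2026) study optimism with radii smaller than the valid one. Closest in spirit to our work, Liu (2026) proves that the least squares self-tuning regulator identifies its coefficients without added excitation, at a logarithmic rate.

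We consider linear bandits in which identifiability fails completely: the data produced by any fixed linear policy fit every value of the effect parameter equally well. Exploration is then necessary, and every algorithm has regret at least $T^{1/2-o(1)}$ on almost every instance. The greedy algorithm has only one source of information, the fluctuation of its own estimate.

We find how much this source provides, in the model and under the conditions of Section 3. For scalar actions and spherically symmetric features, the regret exponent is as follows.

| dimension $d$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| exponent | $1$ | $3/4$ | $3/5$ | $1/2$ |

The following heuristic explains the formula. Suppose that $V_t$ has size $s$. The difference between the current policy and the average past policy evolves by random multiplication, on the time scale $s^2$. In low dimension it can collapse. Sampling noise in the past contexts stops the collapse at a fraction $s/t$ of the size needed for learning, and an excursion climbs back with probability about $(s/t)^\kappa$. The algorithm therefore stalls until $t\approx s^2(t/s)^\kappa$, when its regret is $t/s\approx t^{1/(2-\kappa)}$. A similar mechanism underlies the singular Lyapunov exponents of Derrida and Hilhorst (1983).

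The proofs use the self-normalized bound, recursive residuals (Brown et al., 1975), and the trace condition for transience of martingales (Peres et al., 2013). The lower bound also uses Bayesian embedding (Sternby, 1977; Kumar, 1990) and a barrier argument familiar from support theorems for diffusions.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_A^2=x^\top Ax$, and $\mathbf e_i$ for the unit vectors. Positive constants $c,C$, and those hidden by $O(\cdot)$, depend only on the law of the features and on auxiliary objects fixed in the argument. They do not depend on the ridge parameter. The notation $O_{\rm as}(\cdot)$ hides an almost surely finite random constant.

We use the martingale strong law in this form: a locally square integrable martingale whose predictable variation is at most $A_t\ge2$ is $O_{\rm as}(\sqrt{A_t}\log A_t)$.

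## 2 Moment Lyapunov Exponents

Let $H\succeq0$ be a bounded random $d\times d$ matrix. Put
$$Q(z)=\mathbb E[Hzz^\top H],$$
and assume that $Q(z)\succ0$ for $z\ne0$. Expanding $H=\sum_j\psi^{(j)}A_j$ in orthonormal random variables $\psi^{(j)}$ gives $Q(z)=\sum_jA_jzz^\top A_j$.

For $V\succ0$ consider the Itô equation $d\chi=\sum_jA_jV^{-1}\chi\,dB^{(j)}$, with independent Brownian motions $B^{(j)}$. Its generator
$$\mathcal L_V\varphi(\chi)=\tfrac12\operatorname{tr}\big(Q(V^{-1}\chi)\nabla^2\varphi(\chi)\big)$$
is elliptic away from the origin. A *$\kappa$-gauge* is a smooth positive function on $\mathbb R^d\setminus\{0\}$ that is homogeneous of degree $\kappa$. For $\kappa>0$ we extend it by zero at the origin.

**Theorem 1** (Arnold et al., 1986, elliptic case). *The limit $g_V(\kappa)=\lim_{u\to\infty}u^{-1}\log\mathbb E\|\chi_u\|^\kappa$ exists and does not depend on $\chi_0\neq0$. The function $g_V$ is convex and real analytic, with $g_V(0)=0$. For every $\kappa$ there is a $\kappa$-gauge $\varphi$ with $\mathcal L_V\varphi=g_V(\kappa)\varphi$.*

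Let $\mathcal V$ be the convex hull of $\{Q(z):\|z\|=1\}$. It is a compact set of positive definite matrices. Define
$$\kappa(V)=\max\{\kappa\ge0:g_V(\kappa)\le0\},\qquad \kappa_*=\sup_{V\in\mathcal V}\kappa(V),\qquad \nu=\frac1{2-\kappa_*}.$$
Let $r=\min_{\|z\|=1}\operatorname{tr}Q(z)/\|Q(z)\|$, and note that $r>1$ if $d\ge2$. We call $H$ *rotation invariant* if $O^\top HO$ has the law of $H$ for every orthogonal $O$.

**Lemma 2.** *We have $\kappa(V)\le\max\{0,2-r\}$, and $g_V<0$ on $(0,\kappa(V))$. Hence $1/2\le\nu\le\max\{1/2,1/r\}$. If $H$ is rotation invariant, then*
$$\nu=\max\Big\{\frac12,\frac1r\Big\},\qquad r=\frac{\mathbb E\|H\mathbf e_1\|^2}{\mathbb EH_{11}^2}.$$

*Proof.* For $0<\kappa\le2$ and $\chi=Vz$,
$$\operatorname{tr}\big(Q(z)\nabla^2\|\chi\|^\kappa\big)=\kappa\|\chi\|^{\kappa-2}\Big(\operatorname{tr}Q(z)-(2-\kappa)\frac{\chi^\top Q(z)\chi}{\|\chi\|^2}\Big)\ge\kappa(r-2+\kappa)\|Q(z)\|\,\|\chi\|^{\kappa-2}.\tag{1}$$
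By Itô's formula, $g_V(\kappa)>0$ when $\max\{0,2-r\}<\kappa\le2$, and convexity extends this to larger $\kappa$. If $g_V$ vanished inside $(0,\kappa(V))$, convexity and analyticity would make it vanish identically, which is impossible.

Under rotation invariance, $Q(z)=b\|z\|^2I+(a-b)zz^\top$ with $a=\mathbb EH_{11}^2$ and $b=\mathbb EH_{12}^2$ (take $b=0$ if $d=1$). Since $H_{12}^2\le H_{11}H_{22}$, we have $b\le a$. The matrix $V=d^{-1}\sum_iQ(\mathbf e_i)\in\mathcal V$ is a multiple of $I$. For this $V$, (1) is an equality, so $\kappa(V)=\max\{0,2-r\}$. ∎

## 3 The Confounded Linear Bandit Problem

In round $t$ the learner sees features $\Phi_t\in\mathbb R^{m\times d}$ and $\psi_t\in\mathbb R^N$. The pairs $(\Phi_t,\psi_t)$ are bounded and i.i.d. The learner chooses $a_t\in\mathbb R^m$, observes
$$y_t=\psi_t^\top\gamma_*+a_t^\top\Phi_t\theta_*+\eta_t,$$
and earns $y_t-\frac12\|a_t\|^2$. The $\eta_t$ are independent standard Gaussians, independent of the features. Both the baseline $\gamma_*$ and the effect $\theta_*$ are unknown. The optimal action is $\Phi_t\theta_*$, and the regret is
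$$R(T)=\frac12\sum_{t\le T}\|a_t-\Phi_t\theta_*\|^2 .$$
Put $x_t=\Phi_t^\top a_t$ and $H_t=\Phi_t^\top\Phi_t$. We drop the time index for a generic copy, and define $Q$, $r$ and $\nu$ from $H$.

**Assumption A1.**

- (i) $\mathbb P(g^\top\psi=0)=0$ for every $g\ne0$.
- (ii) The entries of $H$ are linear combinations of the coordinates of $\psi$.
- (iii) $Q(z)\succ0$ for $z\neq0$.

Part (ii) is the confounding. Under a fixed policy $a_t=\Phi_t\theta$, the term $\theta^\top H_t\theta_*$ can be absorbed in the baseline, whatever $\theta_*$ is.

**Assumption A2.** At least one of the following holds.

- (a) $r>2$.
- (b) $H$ is rotation invariant.
- (c) For some $g\ne0$, the baseline feature $g^\top\psi$ has mean zero and is independent of $H$.

Case (c) places no further restriction on the law of $\Phi$.

> **Input:** ridge parameter $\lambda>0$.
>
> Play an action $a_1$, determined by $\Phi_1$, with $x_1\ne0$.
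>
> **for** $t=2,3,\dots$ **do**
>
> &emsp; $\hat\theta_t=\operatorname{argmin}_\theta\min_\gamma\ \sum_{i<t}(y_i-x_i^\top\theta-\psi_i^\top\gamma)^2+\lambda\|\theta\|^2$.
>
> &emsp; Play $a_t=\Phi_t\hat\theta_t$ and observe $y_t$.

*Table 1: The greedy algorithm.*

**Theorem 3.** *Let A1 and A2 hold. There is a constant $\lambda_0$, depending only on the law of the features, such that the greedy algorithm with $\lambda\ge\lambda_0$ satisfies*
$$\limsup_{T\to\infty}\frac{\log R(T)}{\log T}\le\nu\quad\text{almost surely}$$
*for all $\theta_*$ and $\gamma_*$. For Lebesgue almost every $\theta_*$ and every $\gamma_*$, equality holds almost surely.*

**Corollary 4.** *Let $m=1$ and $\Phi=\xi^\top$, where $\xi\in\mathbb R^d$ is bounded and has a spherically symmetric density. Let $\psi$ list the monomials in $\xi$ up to a fixed degree of at least two. Then Theorem 3 holds with $\nu=\max\{1/2,\,3/(d+2)\}$.*

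*Proof.* A nonzero polynomial in $\xi$ vanishes with probability zero, so A1 holds. The matrix $H=\xi\xi^\top$ is rotation invariant. Since $\mathbb E\xi_1^4=3\mathbb E\xi_1^2\xi_j^2$ for $j\neq1$, Lemma 2 gives $r=(d+2)/3$. ∎

*Remark.* Spherical symmetry is not needed in high dimension. Suppose instead that $\xi$ has independent, bounded, symmetric coordinates with densities, unit variances, and fourth moments at most $k$, where $k\ge3$. Then
$$Q(z)=\|z\|^2I+2zz^\top+\operatorname{diag}\big((\mathbb E\xi_i^4-3)z_i^2\big),$$
so $r\ge d/k$. Theorem 3 therefore holds with $\nu=1/2$ whenever $d>2k$.

The exponent $1/2$ cannot be improved.

**Theorem 5.** *Under A1, every algorithm satisfies $\liminf_T\log R(T)/\log T\ge1/2$ almost surely, for almost every $(\theta_*,\gamma_*)$.*

*Remark.* These results are asymptotic. When $\nu>1/2$, Theorem 3 gives regret $T^{\nu-o(1)}$ at infinitely many horizons, and the regret may be smaller at others. Its lower bound uses neither A2 nor $\lambda\ge\lambda_0$. We do not know whether the upper bound needs them.

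## 4 Least Squares Estimation with a Baseline

A linear change of the baseline features does not affect $\hat\theta_t$, so we take $\mathbb E\psi\psi^\top=I$. Write $H=\sum_j\psi^{(j)}A_j$ and $J(z)=[A_1z,\dots,A_Nz]$. Then
$$J(z)\psi=Hz,\qquad J(z)J(z)^\top=Q(z).$$
In particular $J$ is injective.

By A1(i), $G_t=\sum_{i<t}\psi_i\psi_i^\top$ is almost surely invertible for $t>N$. The *recursive residuals* of a real sequence $(w_t)$ are
$$w_t^\circ=\Big(w_t-\psi_t^\top G_t^{-1}\sum_{i<t}\psi_iw_i\Big)\Big/\sqrt{1+\psi_t^\top G_t^{-1}\psi_t},\qquad t>N.$$
The linear map $w\mapsto w^\circ$ has orthonormal rows, and $\min_\gamma\sum_{i<t}(w_i-\psi_i^\top\gamma)^2=\sum_{N<i<t}(w_i^\circ)^2$ (Brown et al., 1975).

Consequently the $\eta_t^\circ$ are independent standard Gaussians, independent of the features. With $v_t=x_t^\circ$, taken coordinatewise,
$$y_t^\circ=v_t^\top\theta_*+\eta_t^\circ,\qquad V_t=\lambda I+\sum_{N<i<t}v_iv_i^\top,\qquad\hat\theta_t=V_t^{-1}\sum_{N<i<t}v_iy_i^\circ .$$
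Thus the greedy actions do not depend on $\gamma_*$. Let $\mathcal F_t$ be generated by the features and the $y_i^\circ$ of the rounds before $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. By induction, $\hat\theta_t$ is $\mathcal F_t$-measurable. With $e_t=\hat\theta_t-\theta_*$,
$$\Delta_t:=\hat\theta_{t+1}-\hat\theta_t=V_{t+1}^{-1}v_t(\eta^\circ_t-v_t^\top e_t).$$

The difference between the current policy and the past ones is measured by
$$M_t=J(\hat\theta_t)-\Big(\sum_{i<t}x_i\psi_i^\top\Big)G_t^{-1},\qquad\sigma_t=\|M_t\|_F .$$
Since $x_t=J(\hat\theta_t)\psi_t$, we have
$$v_t=\frac{M_t\psi_t}{\sqrt{1+\psi_t^\top G_t^{-1}\psi_t}},\qquad M_{t+1}=M_tG_tG_{t+1}^{-1}+J(\Delta_t).$$
Almost surely $M_t\ne0$ for all $t>N$. Indeed, $M_{N+1}\psi_1=-x_1\ne0$. Afterwards, either $v_t=0$ and $\Delta_t=0$, or $M_{t+1}$ is a nonconstant affine function of $\eta_t^\circ$.

Let $(\cdot)^\perp$ be the Frobenius projection onto the orthogonal complement of the range of $J$. Write
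$$M_t=J(Z_t)+F_t,\qquad F_t=M_t^\perp,\qquad W_t=tF_t .$$
Put $\rho_t=t^{-1/2}\log t$. Almost surely $\|G_t/t-I\|\le\rho_t$ for all large $t$. At large times with this property,
$$M_{t+1}=M_t+J(\Delta_t)-\frac{M_t\psi_t\psi_t^\top+O(\rho_t\sigma_t)}{t+1},\tag{2}$$
and therefore
$$Z_{t+1}=Z_t+\Delta_t+O(\sigma_t/t),\qquad W_{t+1}=W_t-\big(M_t(\psi_t\psi_t^\top-I)\big)^\perp+O(\rho_t\sigma_t).\tag{3}$$
The error terms do not depend on $\eta_t^\circ$. Finally, let
$$s_t=2+\sum_{N<i<t}\sigma_i^2,\qquad\bar V_t=\sum_{N<i<t}Q(Z_i),\qquad p_t=\|V_t^{-1}\|.$$

**Lemma 6.** *Under A1, for every $\theta_*$ and $\lambda>0$:*

- *(a) $\|e_t\|_{V_t}^2$ and $\sigma_t^2$ are $O_{\rm as}(\log s_t)$, and $s_t=O_{\rm as}(t\log t)$.*
- *(b) $\|W_t\|=O_{\rm as}(\sqrt{s_t}\log^{3/2}t)$.*
- *(c) $V_t=\bar V_t+O_{\rm as}(s_t^{5/8})$ and $\operatorname{tr}\bar V_t=s_t+O_{\rm as}(s_t^{1/4})$.*

*Proof.* The self-normalized bound (Abbasi-Yadkori et al., 2011b, Theorem 2) states that with probability $1-\delta$, for all $t$,
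$$\|e_t\|_{V_t}\le\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,\|\theta_*\|.$$
Since $\|V_t\|\le\lambda+Cs_t$, the first claim follows. Next,
$$M_t=J(e_t)-\sum_{i<t}(x_i-H_i\theta_*)\psi_i^\top G_t^{-1},$$
and $x_i-H_i\theta_*=H_ie_i$ for $i\ge2$. So $\sigma_t=O_{\rm as}(1+\max_{i\le t}\|e_i\|)$, which gives the rest of (a).

For (b), sum (3). The martingale has variation $O(s_t)$. By Cauchy–Schwarz, $\sum_{i<t}\rho_i\sigma_i=O(\sqrt{s_t}\log^{3/2}t)$.

For (c), use (b) and $s_i=O_{\rm as}(s_t^{1/4}(i\log i)^{3/4})$ for $i\le t$. These give $\sum_{i<t}\|F_i\|_F^2=O_{\rm as}(s_t^{1/4})$, which proves the claim on the trace. Also
$$v_iv_i^\top=Q(Z_i)+M_i(\psi_i\psi_i^\top-I)M_i^\top+O_{\rm as}(\sigma_i\|F_i\|+\sigma_i^2/i).$$
The middle terms form a martingale with variation $O(\sum_{i<t}\sigma_i^4)=O_{\rm as}(s_t\log s_t)$. The last terms sum to $O_{\rm as}(s_t^{5/8})$ by Cauchy–Schwarz. ∎

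The matrix $\bar V_t$ is a multiple of an element of $\mathcal V$. Hence there is a constant $c_1>0$ such that, almost surely on $\{s_t\to\infty\}$, eventually
$$c_1s_tI\preceq V_t\preceq2s_tI.\tag{4}$$
Whether or not $s_t$ diverges, $\|V_t\|=O_{\rm as}(s_t)$ and $p_t=O_{\rm as}(1/s_t)$.

## 5 The Upper Bound

If $d=1$, then $\nu=1$ and the upper bound follows from Lemma 6(a). In this section $d\ge2$ and $\theta_*$ is fixed.

Let $\beta_t=\rho_t^2+\sigma_t^2(\|e_t\|^2+p_t)$. By Lemma 6, almost surely $\beta_t\to0$, and $\sum_{t\le T}\beta_t=O_{\rm as}(\log^3T)$. For a small constant $c_0$, call $t$ *regular* if
$$\beta_t\le c_0,\qquad\|G_t/t-I\|\le\rho_t,\qquad\|V_t\|(p_t+1/t)\le\log^2t .$$
This event belongs to $\mathcal F_t$, and almost surely all large times are regular. At regular times, (3) shows that $\chi_t=V_tZ_t$ satisfies
$$\chi_{t+1}=\chi_t+v_t\eta_t^\circ+\zeta_t,\qquad\|\zeta_t\|\le C\big(\beta_t\|\chi_t\|+\sigma_t\sqrt{\beta_t}+\|V_t\|\sigma_t/t\big).\tag{5}$$
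Here $\zeta_t=v_tv_t^\top(Z_t-e_t)+O(\|V_t\|\sigma_t/t)$ does not depend on $\eta^\circ_t$.

### 5.1 A Transient Process

The process $\chi_t$ may be attracted to zero. We show that the pair $(\chi_t,W_t)$, in a suitable norm, is repelled from zero.

**Lemma 7.** *There is an injective linear map $\Omega$, from the complement of the range of $J$ to a Euclidean space, with the following property. For an independent standard Gaussian $\eta$, the centered vector*
$$X(z)=\big(\eta Hz,\ -\Omega((Hz\psi^\top)^\perp)\big)$$
*has a covariance $\Gamma(z)$ satisfying $\operatorname{tr}\Gamma(z)-2\|\Gamma(z)\|\ge c\|z\|^2$.*

*Proof.* The vector is centered because $\mathbb E[Hz\psi^\top]=J(z)$. Its two blocks are uncorrelated. By compactness it suffices to find a map $\Omega_0$, not necessarily injective, with $\operatorname{tr}\Gamma>2\|\Gamma\|$ on the unit sphere. We can then append a small multiple of the identity.

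Under A2(a), take $\Omega_0=0$.

Under A2(c), normalize $\|g\|=1$ and take $\Omega_0(M)=Mg$. This map vanishes on the range of $J$. It gives $\Gamma(z)=Q(z)\oplus Q(z)$, which suffices because $r>1$.

Under A2(b), let $\mathbf f=\mathbf e_1+i\mathbf e_2$ and write $\mathbf f^\top H\mathbf f=\psi^\top g$ with $g\in\mathbb C^N$. The map $M\mapsto\mathbf f^\top Mg$ sends $Hz\psi^\top$ to
$$Y(z)=(\mathbf f^\top Hz)(\mathbf f^\top H\mathbf f).$$
Let $O_\alpha$ be the rotation of the first two coordinates with $O_\alpha\mathbf f=e^{i\alpha}\mathbf f$. Then $Y(z)$ has the law of $e^{3i\alpha}Y(O_\alpha z)$, and $Y(O_\alpha z)$ is a trigonometric polynomial of degree at most one in $\alpha$. Averaging over $\alpha$ gives $\mathbb EY(z)=\mathbb EY(z)^2=0$.

So the map vanishes on the range of $J$, and the covariance of $Y(z)\in\mathbb R^2$ is a multiple of the identity. This multiple is positive, since by A1 both $\mathbf e_1^\top Hz$ and $\mathbf e_1^\top H\mathbf e_2$ are almost surely nonzero. Let $\Omega_0$ be a large multiple of this map. Then $\operatorname{tr}\Gamma(z)-2\|\Gamma(z)\|=\operatorname{tr}Q(z)>0$. ∎

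Define $\Xi_t=(\chi_t,\Omega(W_t))\neq0$ and $q_t=\sigma_t/\|\Xi_t\|$. Note that
$$\|F_t\|\le C\|\Xi_t\|/t,\qquad\sigma_t\le C\big(p_t\|\chi_t\|+\|\Xi_t\|/t\big).\tag{6}$$

**Lemma 8.** *If $\lambda$ exceeds a suitable constant, then $\sum_{t\le T}q_t^2=O_{\rm as}(\log^3T)$.*

*Proof.* Fix a regular $t$ and drop the index. By (6), $q\le C(1/\lambda+1/t)$. So $\bar q=q+\beta$ is as small as we wish when $\lambda$ is large and $c_0$ is small.

Let $D=(\Xi_{t+1}-\Xi_t)/\|\Xi_t\|$. By (3), (5), (6) and regularity,
$$D=\frac{X(Z)}{\|\Xi\|}+O\big((1+|\eta^\circ|)(\beta+q\sqrt\beta)\big),\qquad\|D\|\le C(1+|\eta^\circ|)\bar q,\tag{7}$$
where $X$ is formed from the features and the noise $\eta^\circ$ of round $t$.

Put $\mathbf n=\Xi/\|\Xi\|$ and $L=\log\|\mathbf n+D\|$. When $\|D\|\le1/2$,
$$L=\mathbf n^\top D+\tfrac12\|D\|^2-(\mathbf n^\top D)^2+O(\|D\|^3).$$
The event $\|D\|>1/2$ has conditional probability $O(\bar q^{12})$. Moreover $\mathbb E_tL^4\le C$. To see this, condition on the current features. Then $\mathbf n^\top(\mathbf n+D)=a+b\eta^\circ$ with $a\in[1/2,2]$ and $|b|\le1$, and $\mathbb E\log^4|a+b\eta^\circ|$ is bounded over this range.

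Cauchy–Schwarz, (7) and Lemma 7 now give $\mathbb E_tL^2\le C\bar q^2$ and
$$\mathbb E_tL\ge c\frac{\|Z\|^2}{\|\Xi\|^2}-C(\beta+q\sqrt\beta+\bar q^3)\ge cq^2-C\beta .$$
The last step uses $\|Z\|^2/\|\Xi\|^2\ge cq^2-C/t^2$.

Sum over the regular times and apply the martingale strong law. With $A_T=2+\sum_{t<T}(q_t^2+\beta_t)$,
$$\log\|\Xi_T\|\ge c\sum_{t<T}q_t^2-C\sum_{t<T}\beta_t-O_{\rm as}(\sqrt{A_T}\log A_T).$$
By Lemma 6, the left side is at most $O_{\rm as}(\log T)$. The claim follows. ∎

### 5.2 The Duration of a Stall

Let $\varphi$ be a $\kappa$-gauge with $0<\kappa<1$, and let $\mu>0$. We say that $(\varphi,\mu)$ *repels at* $V$ if
$$\operatorname{tr}\big(Q(z)\nabla^2\varphi(Vz)\big)\ge\mu\|z\|^2\|Vz\|^{\kappa-2}\quad\text{for all }z\neq0 .$$
This property is unchanged when $V$ is scaled. Fix a smooth convex function $b$ with $b(x)=2$ for $x\le1$ and $b(x)=x$ for $x\ge3$.

**Lemma 9.** *For every such $(\varphi,\mu)$ there are $p_0,C>0$ with the following property. Let $1/p_0\le\bar s\le T$, and let $T\le\tau\le\tau'\le2T$ be stopping times. Suppose that every $t\in[\tau,\tau')$ is regular, has $p_t\le p_0$ and $\|V_t\|\le\bar s$, and that $(\varphi,\mu)$ repels at $V_t$. Then*
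$$\mathbb E[\tau'-\tau]\le C\,\bar s^{\,2-\kappa}T^\kappa\Big(1+\mathbb E\sum_{\tau\le t<\tau'}(q_t^2+\beta_t)\Big).$$

*Proof.* Choose $0<r_0<r_1$ so that $\varphi(u)\le1$ for $\|u\|\le r_0$ and $\varphi(u)\ge3$ for $\|u\|\ge r_1$. Let $\Psi_1\ge0$ be smooth, compactly supported, and equal to $\|u\|^2$ for $\|u\|\le2r_1$. For a small constant $\varepsilon$ and a large constant $\Lambda$, set
$$\Psi=b\circ\varphi+\varepsilon\Psi_1,\qquad\delta=\frac{\Lambda\bar s}T,\qquad u_t=\frac{\chi_t}{\delta\|\Xi_t\|}.$$
Then $\Psi\ge0$, and $\|\nabla^j\Psi(u)\|\le C(1+\|u\|)^{\kappa-j}$ for $0\le j\le3$.

Fix $t\in[\tau,\tau')$ and drop the index. We claim that
$$\operatorname{tr}\big(MM^\top\nabla^2\Psi(u)\big)\ge c\,\sigma^2(1+\|u\|)^{\kappa-2}.\tag{8}$$
For $\|u\|<r_0$ this holds because $\nabla^2\Psi=2\varepsilon I$. For $\|u\|\ge r_0$, (6) gives $\|Z\|\ge\|\chi\|/\bar s\ge c\Lambda\|F\|$. Hence $\sigma\le C\|Z\|$ and $MM^\top=Q(Z)+O(\|Z\|^2/\Lambda)$. Since $u$ is a positive multiple of $VZ$ and $b$ is convex,
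$$\operatorname{tr}\big(Q(Z)\nabla^2\Psi(u)\big)\ge b'(\varphi(u))\,\mu\|Z\|^2\|u\|^{\kappa-2}+\varepsilon\operatorname{tr}\big(Q(Z)\nabla^2\Psi_1(u)\big).$$
If $\|u\|\le r_1$, the right side is at least $2\varepsilon\operatorname{tr}Q(Z)$. If $\|u\|>r_1$, then $b'=1$ and the first term dominates for small $\varepsilon$. Choosing $\Lambda$ large after $\varepsilon$ proves (8).

Let $\ell=\|\chi\|+\delta\|\Xi\|$ and $\hat q=\sigma/\ell$. From $\|\chi\|\le C\bar s\sigma$, $\|W\|\le2T\sigma$ and (6),
$$c/\bar s\le\hat q\le C(p+1/\bar s)\le Cp_0 .$$
In particular $\|V\|\hat q\le C\log^2t$. So (5) gives
$$D':=\frac{\chi_{t+1}-\chi_t}\ell=\frac{v\eta^\circ}\ell+O(\beta+\hat q\sqrt\beta).$$
With $\mathbf n$ and $D$ as in Lemma 8,
$$u_{t+1}=\frac{u+(1+\|u\|)D'}{\|\mathbf n+D\|}.$$

As a function of $(D',D)$ on $\|D'\|,\|D\|\le1/4$, the quantity $\Psi(u_{t+1})$ has derivatives up to order three bounded by $C(1+\|u\|)^\kappa$. It is therefore at least its second order Taylor polynomial minus $C(1+\|u\|)^\kappa(\|D'\|+\|D\|)^3$. Because $\Psi\ge0$, this inequality also holds outside that region, after enlarging $C$.

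Take expectations, using (7), (8) and $\mathbb E_tvv^\top=MM^\top+O(\sigma^2/t)$. For small $p_0$,
$$\frac{\mathbb E_t\Psi(u_{t+1})-\Psi(u_t)}{(1+\|u\|)^\kappa}\ge c\hat q^2-C\big(\hat q\sqrt\beta+\hat qq+\hat q^3+q^2+\beta\big)\ge\frac c{\bar s^2}-C(q^2+\beta).$$
Finally, $1\le1+\|u_t\|\le2T/\bar s$ and $0\le\Psi(u_t)\le C(T/\bar s)^\kappa$ at all times. Optional stopping finishes the proof. ∎

*Proof of the upper bound in Theorem 3.* In each application of Lemma 9, we take $\tau'$ to be the first $t\ge\tau$ at which a hypothesis fails, or $\sum_{T\le i\le t}(q_i^2+\beta_i)>\log^4T$, or $t=2T$. By Lemma 8, almost surely the second condition is not triggered when $T$ is large.

We first show that $s_t\to\infty$. Fix $\kappa$ with $\max\{0,2-r\}<\kappa<1$. By (1), $\|\cdot\|^\kappa$ repels at every $V$ with a common $\mu$. Let $p_0$ be the corresponding constant. Choose $\lambda_0\ge\max\{1,1/p_0\}$ large enough for Lemma 8.

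For a fixed $\bar s\ge1/p_0$ and $\tau=T$, Lemma 9 gives
$$\mathbb P(\tau'=2T)\le C\bar s^{\,2-\kappa}T^{\kappa-1}\log^4T\to0.$$
On $\{\sup_t\|V_t\|\le\bar s\}$ we almost surely have $\tau'=2T$ for all large $T$. So this event is null for every $\bar s$, and $s_t\to\infty$.

Now fix $\kappa\in(\kappa_*,1)$ and $0<\alpha<(1-\kappa)/(2-\kappa)$. For $V\in\mathcal V$ we have $g_V(\kappa)>0$, so the gauge of Theorem 1 repels in a neighborhood of $V$. By compactness there are $\varepsilon>0$ and finitely many pairs $(\varphi_j,\mu_j)$ with this property: for each $V\in\mathcal V$, one of the pairs repels at every $V'$ with $e^{-2\varepsilon}V\preceq V'\preceq e^{2\varepsilon}V$.

Divide $[T,2T)$ into phases according to the value of $\lfloor\varepsilon^{-1}\log\det V_t\rfloor$. If $A\succeq B\succ0$, then $A\preceq(\det A/\det B)B$ (Abbasi-Yadkori et al., 2011a). So within a phase starting at $\tau$, we have $V_\tau\preceq V_t\preceq e^\varepsilon V_\tau$. By Lemma 6(c), for large $T$ each phase therefore has a pair that repels throughout it.

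Take $\bar s=T^\alpha$. Only $O(\log T)$ phases can have $\|V_t\|\le\bar s$. Apply Lemma 9 from the start of each of them, with each pair, taking $\tau=2T$ for a phase that does not occur. The sum of all the lengths $\tau'-\tau$ has expectation at most
$$C\bar s^{\,2-\kappa}T^\kappa\log^5T\le T^{1-c}$$
for large $T$. On the other hand, almost surely for large $T$, the inequality $\|V_{2T}\|\le\bar s$ forces this sum to be at least $T$.

Markov's inequality and Borel–Cantelli along powers of two give $\|V_t\|\ge ct^\alpha$ eventually. By (4) and Lemma 6(a), $\|e_t\|^2=O_{\rm as}(t^{-\alpha}\log t)$. Hence $R(T)=O_{\rm as}(T^{1-\alpha}\log T)$, and $1-\alpha$ can be taken arbitrarily close to $\nu$. ∎

## 6 The Lower Bounds

We now draw the parameter from a Gaussian prior. By Fubini's theorem, an event of probability one then has probability one for almost every fixed parameter.

**Lemma 10.** *Suppose that, given a $\sigma$-field containing the features and actions of the first $T$ rounds, $\theta_*$ is Gaussian with precision matrix $P_T$. Then almost surely $R(T)\ge T/(\|P_T\|\log^3T)$ for all large powers of two $T$.*

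*Proof.* The regret is a nonnegative quadratic function of $\theta_*$ with Hessian $\sum_{t\le T}H_t$. By A1(iii), $\mathbb EH\succ0$. So eventually $R(T)\ge cT\|\theta_*-\theta_T'\|^2$, where the minimizer $\theta'_T$ is determined by the features and actions. The conditional probability that $\|\theta_*-\theta_T'\|^2\le\varepsilon/\|P_T\|$ is at most $\sqrt\varepsilon$. Take $\varepsilon=C\log^{-3}T$ and apply Borel–Cantelli. ∎

*Proof of Theorem 5.* Give $(\theta_*,\gamma_*)$ the standard Gaussian prior. The posterior precision of $\theta_*$ satisfies
$$u^\top P_Tu=\min_g\Big(\|u\|^2+\|g\|^2+\sum_{t\le T}(u^\top x_t-g^\top\psi_t)^2\Big).$$
The choice $g=J(\theta_*)^\top u$ gives $\|P_T\|\le1+C\|\theta_*\|^2+CR(T)$. Apply Lemma 10 and the monotonicity of $R$. ∎

The greedy actions do not depend on $\gamma_*$, so this proves the lower bound of Theorem 3 when $\kappa_*=0$. From now on let $\kappa_*>0$, and fix
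$$0<\kappa<\kappa_*,\qquad\frac{1-\kappa}{2-\kappa}<\alpha<\frac12 .$$
Let $\theta_*\sim\mathcal N(0,\lambda^{-1}I)$. Given $\mathcal F_t$, we then have $\theta_*\sim\mathcal N(\hat\theta_t,V_t^{-1})$. Given also the current features, $\Delta_t$ is a centered Gaussian with covariance
$$V_t^{-1}v_tv_t^\top V_t^{-1}\big/(1+v_t^\top V_t^{-1}v_t).$$

We will show that $\mathcal E=\{s_t\ge t^\alpha\text{ for all large }t\}$ is null. Call $t$ *typical* if (4) holds and
$$s_t\ge t^\alpha,\quad\|G_t/t-I\|\le\rho_t,\quad\sigma_t^2\le\sqrt{s_t},\quad\|W_t\|\le\sqrt{s_t}\log^2t,\quad\|V_t-\bar V_t\|\le s_t^{2/3}.$$
This event belongs to $\mathcal F_t$. By Lemma 6, almost surely on $\mathcal E$ all large times are typical.

Fix any constant $K'$, and write $\partial Z_t=Z_{t+1}-Z_t$. By (2), at large typical times with $s_t^2\le K't$,
$$\begin{aligned}\mathbb E_t\,\partial Z_t&=-Z_t/(t+1)+o(\sigma_t/s_t^2),\\ \mathbb E_t\,\partial Z_t\partial Z_t^\top&=V_t^{-1}Q(Z_t)V_t^{-1}+O(\sigma_t\|F_t\|/s_t^2)+o(\sigma_t^2/s_t^2),\\ \mathbb E_t\|\partial Z_t\|^3&=O(\sigma_t^3/s_t^3).\end{aligned}\tag{9}$$
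The $o(\cdot)$ terms are uniform as $t\to\infty$, and the constants in $O(\cdot)$ do not depend on $K'$.

### 6.1 A Recurrent Set of States

**Lemma 11.** *There is a constant $K$ such that, almost surely on $\mathcal E$, infinitely many times $n$ satisfy*
$$s_n^2\le Kn,\qquad1\le\sigma_n^2s_n\le K.\tag{10}$$

*Proof.* Put $w_t=\sigma_t^2s_t$. At typical times, $2w_t\le s_{t+1}^2-s_t^2\le3w_t$. Gaussian tails give $\|\Delta_t\|\le C\sigma_t\sqrt{\log t}/s_t$ eventually on $\mathcal E$. Hence, by (2), eventually $w_{t+1}\le2w_t$.

First, $s_t^2\le K_1t$ infinitely often, for a constant $K_1\ge2$. Indeed, at typical times (2) gives
$$\mathbb E_t\sigma_{t+1}^2\le\sigma_t^2\Big(1-\frac{2-o(1)}t+\frac C{s_t^2}\Big).$$
If $s_t^2>K_1t$ with $K_1$ and $t$ large, the factor is at most $1-3/(2t)$. Start at any large time, and kill the process at the first time that is atypical or violates this inequality. The conditional mean of $\sigma_t^2$ then decays at least as fast as $t^{-3/2}$. So $s_t$ is bounded if the process is never killed, which is impossible on $\mathcal E$.

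Second, $w_t\ge1$ infinitely often. Let $\mathcal E'\in\mathcal F_\infty$ be the part of $\mathcal E$ where this fails. On $\mathcal E'$, eventually $s_t^2\le4t$ and $\|Z_t\|\le Cs_t^{-1/2}$, while $e_t\to0$ by Lemma 6. By (3), $e_t-Z_t$ has increments $O(\sigma_t/t)$. Moreover,
$$\sum_{i\ge t}\frac{\sigma_i}i\le\Big(\sum_{i\ge t}\frac{\sigma_i^2}{s_i^{3/2}}\Big)^{1/2}\Big(\sum_{i\ge t}\frac{s_i^{3/2}}{i^2}\Big)^{1/2}\le Cs_t^{-1/4}t^{-1/8}\le Cs_t^{-1/2}.$$
Thus $\|e_t\|_{V_t}\le C$ eventually on $\mathcal E'$, with $C$ deterministic. But $\mathbb P(\|e_t\|_{V_t}>C\mid\mathcal F_t)$ is a positive constant $\pi_0$. Approximating $\mathcal E'$ by events in $\mathcal F_t$ gives
$$\pi_0\mathbb P(\mathcal E')=\lim_t\mathbb P\big(\mathcal E',\ \|e_t\|_{V_t}>C\big)=0.$$

Now take a large $T$ with $s_T^2\le K_1T$. Some $t\in[T/2,T)$ has $w_t\le2K_1$, and it satisfies $s_t^2\le2K_1t$. Let $n\ge t$ be the first time with $w_n\ge1$. If $n>t$, then $w_n\le2$, and $s^2$ grew by at most $3$ per round in between. So (10) holds with $K=2K_1$. ∎

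### 6.2 A Trap

Choose $V_\circ\in\mathcal V$ with $\kappa(V_\circ)>\kappa$. By Lemma 2, $g_{V_\circ}(\kappa)<0$. Let $\varphi$ be the corresponding gauge and put $f(z)=\varphi(V_\circ z)$. For a small enough $\varepsilon_1\in(0,\lambda_{\min}(V_\circ)/4)$,
$$\operatorname{tr}\big(V^{-1}Q(z)V^{-1}\nabla^2f(z)\big)\le-c\|z\|^\kappa\quad\text{whenever }\|V-V_\circ\|\le2\varepsilon_1.\tag{11}$$

**Lemma 12.** *There is $\varepsilon_0>0$ such that the following holds for every $K'$ and all sufficiently large $n$. Suppose that $n$ is typical and that, for an $\mathcal F_n$-measurable $\bar s$,*
$$\bar s^2\le K'n,\qquad\|V_n/\bar s-V_\circ\|\le\varepsilon_1,\qquad\sqrt{\bar s}\,\|Z_n\|\le\varepsilon_0 .$$
*Then, with conditional probability at least $1/2$, some later time is atypical.*

*Proof.* Condition on $\mathcal F_n$. Let $\tau$ be the first $t\ge n$ that is atypical, or has $\sqrt{\bar s}\|Z_t\|>1$, or has $\operatorname{tr}(V_t-V_n)>\varepsilon_1\bar s$. For $n\le t<\tau$, (4) gives $c\bar s\le s_t\le C\bar s$. By typicality,
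$$t\le T:=(C\bar s)^{1/\alpha},\qquad\|F_t\|\le\delta_t:=C\sqrt{\bar s}\,(\log^2T)/t .$$
In particular $\tau$ is bounded, and $\bar s\to\infty$ as $n\to\infty$.

Define $f_t(z)=\delta_t^\kappa\,b(f(z)/\delta_t^\kappa)$. Since $b(x)\ge x$ and $b(x)\ge xb'(x)\ge0$ for $x\ge0$, we have $f\le f_{t+1}\le f_t$ and $z^\top\nabla f_t(z)\ge0$. Also $\|\nabla^jf_t(z)\|\le C(\|z\|+\delta_t)^{\kappa-j}$ for $0\le j\le3$.

Put $\ell_t=\|Z_t\|+\delta_t$, so that $\sigma_t\le C\ell_t$. Then $f_t(Z_{t+1})$ exceeds its second order Taylor polynomial at $Z_t$ by at most $C\ell_t^{\kappa-3}\|\partial Z_t\|^3$. For $\|\partial Z_t\|>\ell_t/2$, this follows from the growth bound on $f_t$.

By (9), the first and third order terms contribute at most $o(\ell_t^\kappa/\bar s^2)$ in expectation. Let $\Lambda$ be a large constant. If $\|Z_t\|\ge\Lambda\delta_t$, then $f_t=f$ near $Z_t$, and by (11) the second order term contributes at most $-c\ell_t^\kappa/\bar s^2$. Otherwise it contributes at most $C\delta_t^\kappa/\bar s^2$. In both cases
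$$\mathbb E_tf_{t+1}(Z_{t+1})-f_t(Z_t)\le\bar s^{-2}(C\delta_t^\kappa-c\ell_t^\kappa).$$

Since $(1-\kappa)/\alpha<2-\kappa$,
$$\bar s^{-2}\sum_{t\le T}\delta_t^\kappa\le C\bar s^{\,\kappa/2-2}T^{1-\kappa}\log^2T=o(\bar s^{-\kappa/2}).$$
Also $\delta_n=o(\bar s^{-1/2})$, because $n\ge\bar s^2/K'$. Optional stopping yields
$$\mathbb Ef(Z_\tau)+c\bar s^{-2}\,\mathbb E\sum_{n\le t<\tau}\ell_t^\kappa\le\big(C\varepsilon_0^\kappa+o(1)\big)\bar s^{-\kappa/2}.$$
Before $\tau$ we have $\ell_t\le2\bar s^{-1/2}$. Therefore
$$\operatorname{tr}(V_\tau-V_n)\le C\bar s^{\,\kappa/2-1}\sum_{n\le t<\tau}\ell_t^\kappa .$$
By Markov's inequality, the last two stopping conditions have total probability at most $C\varepsilon_0^\kappa+o(1)$, where $C$ does not depend on $K'$. Choose $\varepsilon_0$ small. ∎

### 6.3 Reaching the Trap

**Lemma 13.** *There is $\pi_1>0$ such that, if $n$ is large, typical and satisfies (10), then with conditional probability at least $\pi_1$ some later time is atypical.*

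*Proof.* Condition on $\mathcal F_n$, and put
$$s=s_n,\qquad z_t=\sqrt s\,Z_t,\qquad u_t=\frac1s\sum_{n\le i<t}\|Z_i\|^2.$$
Since $\sqrt s\|F_n\|=o(1)$, (10) gives $c\le\|z_n\|\le C$. Write $V_\circ=\sum_j\omega_jQ(\mathbf u_j)$ as a finite convex combination with unit vectors $\mathbf u_j$. If $d=1$, use the single vector $z_n/|z_n|$.

Let $U$ be a large constant. Choose a path $\mathbf p:[0,U]\to\mathbb R^d\setminus\{0\}$ that starts at $z_n$, rests at each $\mathbf u_j$ for a duration $\omega_j(U-1)$, and ends at a point of norm $\varepsilon_0/(2\sqrt U)$. Keep it constant after $U$. Its Lipschitz constant, and positive upper and lower bounds on its norm, can be chosen independently of $z_n$. Fix a constant $\varepsilon>0$ that is at most $1/U$ and at most half of that lower bound.

Let $d_t=z_t-\mathbf p(u_t)$. Let $\tau$ be the first $t\ge n$ that is atypical, or has $u_t\ge U$, or has $\|d_t\|\ge\varepsilon$. In the next two paragraphs, constants may depend on $U$.

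Before $\tau$, the predictable increments $u_{t+1}-u_t$ lie between $cs^{-2}$ and $Cs^{-2}$. So $\tau-n\le Cs^2$. Typicality gives $s\le s_t\le Cs$ and $\sqrt s\|F_t\|=o(1)$. By (9), the increments of $d_t$ have conditional mean $O(s^{-2})$, second moment matrix between $cs^{-2}I$ and $Cs^{-2}I$, and third absolute moment $O(s^{-3})$.

The function $h(x)=\max\{0,\varepsilon^2-\|x\|^2\}^4$ has bounded third derivatives. With $a=\varepsilon^2-\|d_t\|^2>0$, Taylor's formula gives
$$\mathbb E_th(d_{t+1})-h(d_t)\ge s^{-2}\big(ca^2\|d_t\|^2-Ca^3\big)-Cs^{-3}\ge-Cs^{-2}h(d_t)-Cs^{-3}.$$
For the second inequality, note that the bracket is nonnegative when $a$ is below a small constant, and that $a^3\le Ca^4$ otherwise. Iterating for $Cs^2$ rounds gives $\mathbb Eh(d_\tau)\ge c\varepsilon^8-C/s$. Hence $\|d_\tau\|<\varepsilon$ with probability at least a constant $2\pi_1>0$.

On this event, either $\tau$ is atypical, or $\tau$ is typical and $u_\tau\ge U$. In the second case put $\bar s=Us$. Then
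$$V_\tau=\bar V_n+s\sum_{n\le i<\tau}(u_{i+1}-u_i)\,Q\Big(\frac{z_i}{\|z_i\|}\Big)+o(s)=\bar s\,\big(V_\circ+O(1/U)+o(1)\big),$$
where the constant in $O(1/U)$ does not depend on $U$. Fix $U$ so large that $\|V_\tau/\bar s-V_\circ\|\le\varepsilon_1$ for large $n$. We also have $\sqrt{\bar s}\|Z_\tau\|\le\varepsilon_0$ and $\bar s^2\le U^2K\tau$. Lemma 12 applies at time $\tau$, which finishes the proof. ∎

*Proof of the lower bound in Theorem 3.* Let $\mathcal E_k\subseteq\mathcal E$ be the event that all $t\ge k$ are typical. By Lévy's zero–one law, $\mathbb P(\mathcal E_k\mid\mathcal F_n)\to1$ almost surely on $\mathcal E_k$. By Lemmas 11 and 13, on $\mathcal E_k$ this probability is at most $1-\pi_1$ for infinitely many $n$. So each $\mathcal E_k$ is null, and therefore $\mathcal E$ is null.

Thus $s_t<t^\alpha$ infinitely often. By monotonicity, $\|V_{T+1}\|\le\lambda+CT^\alpha$ for infinitely many powers of two $T$. Lemma 10 with $P_T=V_{T+1}$ gives
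$$\limsup_{T\to\infty}\frac{\log R(T)}{\log T}\ge1-\alpha .$$
Let $\kappa\uparrow\kappa_*$ and $\alpha\downarrow(1-\kappa_*)/(2-\kappa_*)$ along a sequence. Then $1-\alpha\to\nu$. ∎

## References

Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Online least squares estimation with self-normalized processes: An application to bandit problems. arXiv preprint, 2011a.

Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011b.

L. Arnold, E. Oeljeklaus, and E. Pardoux. Almost sure and moment stability for linear Itô equations. In *Lyapunov Exponents*, Lecture Notes in Mathematics 1186, 1986.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

A. Ben Yahmed, M. Abeille, D. Janz, and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

R. L. Brown, J. Durbin, and J. M. Evans. Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society B*, 1975.

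A. V. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 2014.

B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random 2×2 matrices. *Journal of Physics A*, 1983.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

P. R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Transactions on Automatic Control*, 1990.

T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 1982.

Z. Liu. Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831, 2026.

Y. Peres, S. Popov, and P. Sousi. On recurrence and transience of self-interacting random walks. *Bulletin of the Brazilian Mathematical Society*, 2013.

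A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv preprint, 2025.

J. Sternby. On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control*, 1977.
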